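\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The price of a small ensemble]{The price of a small ensemble in dynamic \\ inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

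\begin{abstract}
Ensemble Kalman inversion is valued because it needs no adjoint, is insensitive to ill-conditioning, and can be run with far fewer particles $J$ than unknowns $d$. We determine how far these properties are compatible in a dynamic linear inverse problem, where the forward operator changes at every step. For $2\le J<d/2$ and an unknown mean Hessian of condition number at most $\kappa$, the minimax number of steps needed to reach squared prediction error $\eps$ is, up to absolute constants,
\[
\frac{d^2}{J\eps}+\frac{d^3}{J^2}\log\Big(1+\frac{\kappa J}{d\eps}\Big).
\]
The lower bound holds for every method that evaluates each operator on one ensemble of $J$ points, whatever inflation, localization, dropout or memory it uses. It is attained by a resampled version of dynamic ensemble Kalman inversion, which recovers the ground truth at rate $1/T$ for ergodic and periodic data as well. We also show that a guarantee independent of $\kappa$ exists if and only if $J\ge d$, and that in infinite dimensions the best rate requires an ensemble of the order of the effective dimension.
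\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Ensemble Kalman methods solve an inverse problem by running the forward model on $J$ candidate parameters and recombining the results \cite{CST20,ILS13,SS17}. They need no adjoint model, and the ensemble covariance acts as a preconditioner that makes them affine invariant. Since every particle costs one forward solve, $J$ is usually much smaller than the dimension $d$ of the unknown. This article asks what is lost through that choice when the forward operator changes in time, as it does with a moving sensor or a fluctuating medium. We answer the question for all ensemble methods at once, with upper and lower bounds that agree up to absolute constants.

\subsection{Preliminaries}
We wish to recover $z_\ast\in\R^d$, $d\ge2$, from observations
\begin{equation}\label{eq:model}
u_t=S_tz_\ast+w_t,\qquad t=1,2,\dots,
\end{equation}
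where $S_t\in\R^{p\times d}$ is a possibly random forward operator and $w_t$ is noise. For an ensemble $z_t^{(1)},\dots,z_t^{(J)}$ with mean $\bar z_t$, put
\[
C_t^{zz}=\frac1J\sum_{j=1}^J(z_t^{(j)}-\bar z_t)(z_t^{(j)}-\bar z_t)^\top,\qquad C_t^{zS}=C_t^{zz}S_t^\top .
\]
The cross covariance $C_t^{zS}$ can be computed from the $J$ vectors $S_tz_t^{(j)}$. Weissmann, Chada and Tong \cite{WCT24} introduced dynamic ensemble Kalman inversion (DEKI),
\begin{equation}\label{eq:deki}
z_{t+1}^{(j)}=z_t^{(j)}-\eta_t\big(C_t^{zS}(S_tz_t^{(j)}-u_t)+\alpha C_t^{zz}z_t^{(j)}\big);
\end{equation}
see \cite{HLS23} for a related subsampling scheme. For ergodic and periodic operators they bound the excess Tikhonov loss after $T$ steps by $\log(T)^2/T^{\lambda}$, with $\lambda<1$. Their analysis needs a positive definite initial covariance, and hence $J>d$. With fewer particles the iteration stays in the span of the initial ensemble, and their experiments show the error stalling on a plateau. They suggest inflation, localization and dropout as remedies, and raise the question of the role of the effective dimension \cite[Remark 2.4 and Section 6]{WCT24}.

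Such remedies have been analyzed for a static operator \cite{CHMW26,LLSW26,LRT23,TM23}. Latz et al.\ \cite[Section 4.5]{LLSW26} observe that the noise which frees their ensemble from its span also destroys affine invariance. Ensemble sizes that suffice in terms of an effective dimension are given in \cite{GS24,MT18}, and limits of adjoint-free computation with one fixed matrix are studied in \cite{HHT26}. In the static case, however, $\lceil d/J\rceil$ steps reveal the whole operator, after which no information is missing. This is no longer possible when the operator changes.

The closest results for changing operators come from the theory of forward gradient descent and of regression with limited observations \cite{BS24,DS24,HK12,SK23}, where $p=1$ and the $S_t$ are i.i.d. Schmidt-Hieber and Koolen \cite{SK23} prove a lower bound of order $d^2/T$ on the squared error, for two adaptive queries per step and isotropic Gaussian rows. For bounded rows and condition number $\kappa$, the upper bound of Dexheimer and Schmidt-Hieber \cite[Theorem 3.1]{DS24} has leading order $\kappa^2d^2/(JT)$ in our normalization. These results leave open whether ill-conditioning costs anything at all. It costs nothing if $S_t$ is fully visible, since least squares is affine invariant.

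\subsection{Problem formulation}
To cover every modification of \eqref{eq:deki}, we restrict only the access to the forward operator.

\begin{defn}[ensemble method]\label{def:method}
A $J$-ensemble method has a random seed independent of $(S_t,w_t)_{t\ge1}$. At time $t$ it chooses $z_t^{(1)},\dots,z_t^{(J)}\in\R^d$ as a measurable function of the seed and of its earlier observations. It then observes
\[
u_t,\quad S_tz_t^{(1)},\ \dots,\ S_tz_t^{(J)} .
\]
After $T$ steps it returns an estimate $\hat z_T$, measurable with respect to the seed and all observations.
\end{defn}

Memory and arithmetic are unrestricted. The definition includes \eqref{eq:deki}, its perturbed and square root variants, and any inflation, covariance tapering, dropout or resampling within the budget of $J$ evaluations. By linearity it also includes repeated analysis steps that stay in the span of the current ensemble.

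\begin{example}[Darcy flow]\label{ex:darcy}
As in \cite[Example 1.1]{WCT24}, let $z_\ast$ be the source term of a Darcy problem on the unit square, discretized on a uniform grid with $d$ interior nodes. Let $G\in\R^{d\times d}$ map the source to the pressure, scaled so that $\|G\|=1$. A sensor at node $i_t$ gives $S_t=\sqrt d\,e_{i_t}^\top G$. The sensor may be placed uniformly at random, sweep the grid periodically, or follow an ergodic Markov chain with uniform invariant law. In each case the long-run average of $S_t^\top S_t$ is $A=G^\top G$, whose condition number is of order $d^2$.
\end{example}

In general $A$ denotes the long-run average of $S_t^\top S_t$, which is unknown to the method. We measure the error by the limiting data misfit $\|\hat z_T-z_\ast\|_A^2$, where $\|z\|_A^2=z^\top Az$. No Tikhonov term is added, so the target is the ground truth itself.

\subsection{Model assumptions}\label{sec:model}
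Let $\F_t=\sigma(S_k,w_k:k\le t)$ and
\[
H_{t,n}=\frac1n\sum_{k=t+1}^{t+n}A^{-1/2}S_k^\top S_kA^{-1/2},\qquad \ell_t=\tr(S_tA^{-1}S_t^\top).
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $\mathsf c,\sC$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line and are absolute unless stated otherwise.

\begin{assumption}\label{ass}
There are a symmetric matrix $A$ with $\kappa^{-1}I\preceq A\preceq I$ and numbers $\tau\in\N$, $K\ge1$, $\sigma\ge0$ such that for all $t\ge0$:
\begin{itemize}
\item[(i)] $\E[\|H_{t,\tau}-I\|^2\mid\F_t]\le1/100$;
\item[(ii)] $\E[\exp(\ell_{t+1}/K)\mid\F_t]\le e^d$;
\item[(iii)] $\E[w_{t+1}\mid\F_t,S_{t+1}]=0$ and $\E[w_{t+1}w_{t+1}^\top\mid\F_t,S_{t+1}]\preceq\sigma^2I$.
\end{itemize}
\end{assumption}

Conditions (i)--(iii) are invariant under a linear change of the unknown. They cover the following types of data.

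\subsubsection*{Gaussian i.i.d.\ data}
Let $p=1$, and let $S_t^\top\sim\mathcal N(0,A)$ and $w_t\sim\mathcal N(0,\sigma^2)$ all be independent. Then $\ell_t\sim\chi^2_d$, so (ii) holds with $K=3$. By \cite[Theorem 4.6.1]{Ver18}, $\E\|H_{t,n}-I\|^2\lesssim d/n$ for $n\ge d$. Hence (i) holds with $\tau=c_0d$ for an absolute integer $c_0$, which we now fix.

\subsubsection*{Ergodic and periodic data}
Suppose that $\ell_t\le Kd$ almost surely and that, for some $\tau_0$ and all $t$,
\begin{equation}\label{eq:mixing}
\|\E[H_{t,\tau_0}\mid\F_t]-I\|\le1/20 .
\end{equation}
This is the periodic condition of \cite[Assumption 1.4]{WCT24} at one fixed tolerance. For bounded operators it also follows, by averaging, from the ergodic condition \cite[Assumption 1.2]{WCT24}. Then (ii) is immediate, and (i) holds with $\tau\lesssim\tau_0Kd\log d$.

To see this, centre $k$ consecutive blocks $H_{t+i\tau_0,\tau_0}$ by their conditional means. Their sum $M$ is a martingale with increments of norm at most $R=Kd$ and predictable quadratic variation of norm at most $v=2kKd$. The matrix Freedman inequality \cite{Tro11} states that $\Pp(\|M\|\ge x)\le2d\exp(-x^2/(2v+2Rx/3))$. Thus $\E[\|M/k\|^2\mid\F_t]\le1/400$ for $k=\lceil\sC Kd\log d\rceil$, and \eqref{eq:mixing} gives (i).

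In Example \ref{ex:darcy} we have $\ell_t=d$ and $K=1$, regardless of $G$. One can take $\tau=d$ for the periodic sweep and $\tau\lesssim d\log d$ for the random sensor.

\subsection{Our contributions}
\begin{itemize}
\item We find the minimax number of time steps for $J$-ensemble methods with $2\le J<d/2$, as a function of $d$, $J$, $\kappa$ and the accuracy, with no logarithmic gap. The main new point is the lower bound. Although the unknown has only $d$ entries, strong ill-conditioning forces every method through an initial phase of order at least $d^3/J^2$.
\item We construct a version of DEKI that attains the bound. For every $2\le J\le d$ and every model satisfying Assumption \ref{ass}, its error after this phase has leading term $\sigma^2d^2/(JT)$, independently of the condition number and of the mixing time.
\item We prove that a guarantee uniform in the condition number exists exactly when $J\ge d$. So no modification of DEKI can keep such a guarantee while substantially relaxing the requirement $J>d$.
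\item For mildly ill-posed problems in a Hilbert space with Gaussian i.i.d.\ data, we find the optimal rate for every $J\ge2$.
\end{itemize}

\subsection{Outline}
Section \ref{sec:EKI} introduces the algorithm and states the results. Section \ref{sec:bounds} contains the preliminary estimates, first for the covariance of the algorithm and then for the information available to an arbitrary method. The theorems are proved in Section \ref{sec:main}, and Section \ref{sec:conc} lists what remains open.

\section{Ensemble Kalman inversion with a small ensemble}\label{sec:EKI}
Our method keeps a mean $\bar z$ and a full-rank background covariance $BB^\top$, and draws a new ensemble from them at every step. Let $2\le J\le d$, and put
\[
N=J-1,\qquad q=N/d .
\]
Let $P_1,P_2,\dots$ be the orthogonal projections onto independent, uniformly distributed $N$-dimensional subspaces of $\R^d$. Let $\xi_t^{(1)},\dots,\xi_t^{(J)}$ be the vertices of a centred regular simplex in the range of $P_t$, scaled so that $\frac1J\sum_j\xi_t^{(j)}(\xi_t^{(j)})^\top=P_t/q$. The ensemble
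\begin{equation}\label{eq:ensemble}
z_t^{(j)}=\bar z+B\xi_t^{(j)},\qquad j=1,\dots,J,
\end{equation}
has mean $\bar z$ and covariance $C_t^{zz}=BP_tB^\top/q$. With $X_t=B^\top S_t^\top S_tB$, its forward evaluations determine
\[
P_tX_tP_t=q^2(B^{-1}C_t^{zS})(B^{-1}C_t^{zS})^\top .
\]
We remove the sampling bias of this matrix by setting
\begin{equation}\label{eq:Y}
\begin{gathered}
Y_t=\gamma_1^{-1}\big(P_tX_tP_t-\gamma_2\tr(P_tX_tP_t)I\big),\\
\gamma_1=\frac{N(Nd+d-2)}{d(d-1)(d+2)},\qquad\gamma_2=\frac{d-N}{(d-1)(d+2)} .
\end{gathered}
\end{equation}

Time is divided into consecutive windows. Given a constant $L\ge2$, let $n_1$ and $n_2$ be the least multiples of $\tau$ with
\[
n_1\ge L(\tau+d^3/N^2),\qquad n_2\ge d^2/N ,
\]
and put
\[
k_i=\Big\lfloor\frac T{2n_i}\Big\rfloor\ \ (i=1,2),\qquad\bar\chi=L(1+2^{-k_1}\kappa),\qquad k_0=L\bar\chi,\qquad\eta_k=\frac{4\bar\chi}{k+k_0}.
\]
The method is Algorithm \ref{alg}, in which $X_+$ is the positive part of a symmetric matrix $X$.

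\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State \textbf{Input:} $J$, $T$, $\kappa$, $\tau$, $L$. Set $B=I$ and $\bar z_0=0$.
\For{each of $k_1$ windows of length $n_1$}\Comment{covariance stage}
\State at each time $t$ in the window, evaluate the ensemble \eqref{eq:ensemble} with mean $\bar z_0$;
\State set $\hat X=(n_1^{-1}\sum_tY_t)_+$ and, if $\hat X\ne0$, replace $B$ by $B(\hat X+\frac1{16}\|\hat X\|I)^{-1/2}$.
\EndFor
\For{$k=0,\dots,k_2-1$, on a window of length $n_2$}\Comment{mean stage}
\State at each time $t$ in the window, evaluate the ensemble \eqref{eq:ensemble} with mean $\bar z_k$;
\State set $\bar z_{k+1}=\bar z_k-\eta_kn_2^{-1}\sum_tC_t^{zS}(S_t\bar z_k-u_t)$.
\EndFor
\State \textbf{Output:} the average $\hat z_T$ of $\bar z_0,\dots,\bar z_{k_2-1}$ with weights proportional to $k+k_0-1$, or $\hat z_T=0$ if $k_2=0$.
\end{algorithmic}
\caption{Resampled dynamic ensemble Kalman inversion}\label{alg}
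\end{algorithm}

The mean stage is the mean of \eqref{eq:deki} with $\alpha=0$, averaged over a window. The covariance stage rescales the precision $(BB^\top)^{-1}$ and adds $B^{-\top}\hat XB^{-1}$, an estimate of $A$. It is therefore a Kalman update in information form with adaptive inflation.

Each ingredient has a precedent. Gradient estimates in random directions underlie forward gradient descent \cite{BS24,DS24}, and the weighted average is from \cite{LSB12}. The estimator \eqref{eq:Y} is due to Azizyan, Krishnamurthy and Singh \cite{AKS18}, who showed that random compression shrinks the effective sample size for covariance estimation by the factor $q^2$. Reducing a condition number by a constant factor per round is the recursive preconditioning of Kamath et al.\ \cite{KLSU19}. Our task for the upper bound is to combine these without logarithmic losses and for dependent operators.

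\subsection{Main results}
Fix any $p\ge1$. Let $T^\ast=T^\ast(\eps;d,J,\kappa)$ be the least $T$ for which some $J$-ensemble method satisfies
\begin{equation}\label{eq:success}
\Pp\big(\|\hat z_T-z_\ast\|_A^2\le\eps\big)\ge3/4
\end{equation}
for every model with $\|z_\ast\|_A\le1$ that obeys Assumption \ref{ass} with $\tau=c_0d$, $K=3$ and $\sigma=1$. The method may depend on these parameters, but is not told $A$ or the exact noise variance. Throughout, $\eps_0=10^{-7}$.

\begin{thm}[optimal number of steps]\label{thm:main}
For $2\le J<d/2$, $\kappa\ge2$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:main}
T^\ast(\eps;d,J,\kappa)\asymp\frac{d^2}{J\eps}+\frac{d^3}{J^2}\log\Big(1+\frac{\kappa J}{d\eps}\Big).
\end{equation}
The upper bound is attained by Algorithm \ref{alg}. The lower bound already holds for Gaussian i.i.d.\ data, even if $u_1,\dots,u_T$ are revealed in advance.
\end{thm}

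If $\kappa\le\eps d/J$, then $T^\ast\asymp\kappa d^2/(J\eps)$, so no form of preconditioning or acceleration improves on a linear dependence on $\kappa$. For larger $\kappa$, each doubling of $\kappa$ adds an amount of order $d^3/J^2$ to the right side of \eqref{eq:main}. In particular, once $\kappa\ge d/J$, no method reaches even the constant accuracy $\eps_0$ in fewer than $\mathsf cd^3/J^2$ steps. The upper bound is a special case of our second result.

\begin{thm}[ergodic and periodic data]\label{thm:upper}
For $K\ge1$ and $\delta\in(0,1)$ there are constants $L$ and $\sC$, depending only on $K$ and $\delta$, with the following property. Under Assumption \ref{ass}, for $2\le J\le d$ and $T\ge1$, the output of Algorithm \ref{alg} satisfies
\[
\|\hat z_T-z_\ast\|_A^2\le\sC\kappa_T\frac{\sigma^2d^2}{JT}+\sC\kappa_T^2\Big(\frac{\tau+d^2/J}T\Big)^2\|z_\ast\|_A^2
\]
with probability at least $1-\delta$, where
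\[
\kappa_T=1+\kappa\exp\Big(-\frac T{\sC(\tau+d^3/J^2)}\Big).
\]
\end{thm}

If $A$ were known, a change of variables would give $\kappa=1$, and $\sC d^2/(J\eps)$ steps would suffice in Theorem \ref{thm:main}. The second term of \eqref{eq:main} is thus the cost of not knowing $A$. The next theorem identifies the ensemble size at which this cost becomes bounded in $\kappa$.

\begin{thm}[critical ensemble size]\label{thm:threshold}
Let $0<\eps\le\eps_0$. If $J\ge d$, then $T^\ast\asymp d/\eps$ for all $\kappa\ge2$. If $J\le d-1$, then $T^\ast\to\infty$ as $\kappa\to\infty$.
\end{thm}

Finally, Definition \ref{def:method} makes sense in a Hilbert space. Let $\mathcal L=\mathrm{diag}(i^{-2a})$ on $\ell^2$, with $a>1/2$, and fix $\beta>0$ and $\kappa\ge2$.

\begin{cor}[effective dimension]\label{cor:hilbert}
Consider Gaussian i.i.d.\ data on $\ell^2$ with $\kappa^{-1}\mathcal L\preceq A\preceq\mathcal L$, $\sigma\le1$ and $\sum_ii^{2\beta}z_{\ast,i}^2\le1$. Put $\gamma=a+\beta$ and $d_\eps=\eps^{-1/(2\gamma)}$. For all $J\ge2$ and all sufficiently small $\eps$, the least $T$ for which a $J$-ensemble method achieves \eqref{eq:success} on this class is of order
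\[
\frac{d_\eps}\eps\max\Big\{1,\frac{d_\eps}J\Big\},
\]
with constants depending only on $a$, $\beta$ and $\kappa$.
\end{cor}

Equivalently, the optimal error is of order $T^{-2\gamma/(2\gamma+1)}+(JT)^{-\gamma/(\gamma+1)}$. The first term is the classical rate, and it is attainable exactly when $J\gtrsim T^{1/(2\gamma+1)}$.

\begin{remark}
Multiplied by $J$, the right side of \eqref{eq:main} is decreasing in $J$. Up to constants, a smaller ensemble therefore never saves forward solves. This is a worst-case statement for black-box operators. It does not exclude gains from localization when the operators have known additional structure.
\end{remark}

\section{Covariance and information bounds}\label{sec:bounds}

\subsection{Control of the background covariance}
In this subsection Assumption \ref{ass} holds. By the past at time $t$ we mean $\F_t\vee\sigma(P_1,\dots,P_t)$. Since the projections are independent of the model, the assumption remains valid for this larger filtration.

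\begin{lem}[window bounds]\label{lem:window}
Let $n$ be a multiple of $\tau$, $H=H_{t,n}$ and $\ell^\ast=\max_{t<k\le t+n}\ell_k$. Conditionally on the past at time $t$, for $x\ge0$,
\begin{gather*}
\E\|H-I\|^2\le\frac1{100},\qquad\Pp\Big(\|H-I\|>\frac12\Big)\le\frac\tau{16n},\\
\Pp\big(\ell^\ast>K(d+\log n+x)\big)\le e^{-x}.
\end{gather*}
\end{lem}
\begin{proof}
The norm $\|H-I\|$ is at most the average of the $n/\tau$ variables $\|H_{t+i\tau,\tau}-I\|$, which gives the first claim. Each of them has conditional mean at most $1/10$ and conditional variance at most $1/100$. Chebyshev's inequality at level $2/5$, applied to the martingale part of the average, gives the second claim. The third follows from (ii) and a union bound.
\end{proof}

\begin{lem}[sampling error]\label{lem:sampling}
Let $X_1,\dots,X_n\succeq0$ be deterministic, with $\tr X_t\le\theta d$ and $\|n^{-1}\sum_tX_t\|\le\theta$, and define $Y_t$ by \eqref{eq:Y}. For $x\ge0$, with probability at least $1-4e^{-x}$,
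\[
\Big\|\frac1n\sum_{t=1}^n(Y_t-X_t)\Big\|\lesssim\theta\Big(\sqrt{\frac{d+x}{nq^2}}+\frac{d+x}{nq^2}\Big).
\]
\end{lem}
\begin{proof}
Fix a unit vector $v$ and let $P$ have the law of $P_t$. Then $\rho=|Pv|^2$ has the Beta law with parameters $N/2$ and $(d-N)/2$. By orthogonal invariance, $\E[PXP]$ is a fixed linear combination of $X$ and $\tr(X)I$. The identities $\E P=qI$ and $\E\rho^2=\frac{N(N+2)}{d(d+2)}$ determine the coefficients:
\[
\E[PXP]=\gamma_1X+q\gamma_2\tr(X)I .
\]
As $\E\tr(PXP)=q\tr X$, we obtain $\E Y_t=X_t$. Note also that $\gamma_1\ge q^2/2$ and $\gamma_2\le1/d$.

Write $h=(P-qI)v=(\rho-q)v+\sqrt{\rho(1-\rho)}\,v'$, where $v'$ is uniform on the unit sphere of $v^\perp$. For a unit vector $y$,
\[
|\langle y,h\rangle|\le(\sqrt\rho+\sqrt q)\big(|\sqrt\rho-\sqrt q|+|\langle y,v'\rangle|\big).
\]
Concentration on the sphere \cite[Theorem 3.4.6 and Lemma 5.3.2]{Ver18} bounds the $L^k$ norms of $\sqrt\rho-\sqrt q$ and of $\langle y,v'\rangle$ by $\sC\sqrt{k/d}$, for all $k\ge1$. Since $q\ge1/d$, this gives $\|\rho\|_{L^k}\lesssim\min(1,qk)$ and, by Cauchy--Schwarz,
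\begin{equation}\label{eq:hmom}
\|\langle y,h\rangle\|_{L^k}^2\lesssim\frac kd\min(1,qk).
\end{equation}
With $h_t=(P_t-qI)v$ we have
\begin{gather*}
\gamma_1v^\top Y_tv=q^2v^\top X_tv+\zeta_t+\zeta_t',\\
\zeta_t=2q\langle X_tv,h_t\rangle,\qquad\zeta_t'=h_t^\top X_th_t-\gamma_2\tr(P_tX_t).
\end{gather*}

The $\zeta_t$ are independent and centred. By \eqref{eq:hmom} they are sub-Gaussian with variance proxies $\sC q^2|X_tv|^2/d$. Since $|X_tv|^2\le\theta d\,v^\top X_tv$, the proxies sum to at most $\sC nq^2\theta^2$. Hence $|\sum_t\zeta_t|\lesssim\theta q\sqrt{ns}$ with probability at least $1-2e^{-s}$.

Diagonalizing $X_t$ and using Minkowski's inequality gives $\|\zeta_t'\|_{L^k}\lesssim\theta k\min(1,qk)$. For integers $k\ge2$ it follows that
\[
\E|\zeta_t'-\E\zeta_t'|^k\le(\sC\theta k)^k(qk)^2\le k!\,(\sC'\theta)^kq^2 .
\]
Bernstein's inequality in its moment form \cite[Theorem 2.10]{BLM13} now gives $|\sum_t(\zeta_t'-\E\zeta_t')|\lesssim\theta(q\sqrt{ns}+s)$ with probability at least $1-2e^{-s}$.

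Take $s=x+d\log9$ and a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Dividing by $n\gamma_1$ finishes the proof.
\end{proof}

\begin{lem}[covariance bounds]\label{lem:cov}
If $L$ is large enough in terms of $K$ and $\delta$, then with probability at least $1-\delta/2$ the covariance stage ends with
\begin{equation}\label{eq:goodB}
\bar\chi^{-1}I\preceq B^\top AB\preceq2I .
\end{equation}
\end{lem}
\begin{proof}
If $k_1=0$, then $B=I$ and the claim is clear. Otherwise consider one window and condition on its past. Let $M=B^\top AB$, let $\mu=\|M\|$, and let $\chi$ be the condition number of $M$. A prime denotes the value after the update. If $\hat X\ne0$, then $M'=R^{-1/2}MR^{-1/2}$ with $R=\hat X+\|\hat X\|I/16$. The condition number of $R$ is at most $17$, so $\chi'\le17\chi$ in all cases.

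Put $\delta'=\min(1/68,\delta/4)$, $x=\log(12/\delta')$ and
\[
\bar X=n_1^{-1}\sum_tX_t=B^\top A^{1/2}HA^{1/2}B .
\]
Since $BB^\top\preceq\mu A^{-1}$, we have $\tr X_t\le\mu\ell_t$. For large $L$, Lemma \ref{lem:window} shows that with probability at least $1-2\delta'/3$,
\[
\tfrac12M\preceq\bar X\preceq\tfrac32M,\qquad\max_t\tr X_t\le\mu K(d+\log n_1+x).
\]
On this event, condition also on the operators of the window and apply Lemma \ref{lem:sampling} with $\theta=2\mu K(d+\log n_1+x)/d$. The number $L'=n_1q^2/d$ is at least $L$, and $\log n_1\le\log L'+3\log d$. Outside a further event of probability $\delta'/3$ we obtain, for large $L$,
\[
\Big\|\frac1{n_1}\sum_tY_t-\bar X\Big\|\le\sC(K,\delta)\,\mu\,\frac{1+\log L'}{\sqrt{L'}}\le\frac\mu{100}.
\]
As $\bar X\succeq0$, taking the positive part adds at most $\mu/100$ to the error. So $\|\hat X-\bar X\|\le\mu/50$ and $0.48\mu\le\|\hat X\|\le1.52\mu$. Consequently
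\[
\tfrac12M\preceq R\preceq\tfrac32M+\tfrac\mu8I\preceq\big(\tfrac32+\tfrac\chi8\big)M .
\]
We have shown that, with conditional probability at least $1-\delta'$,
\begin{equation}\label{eq:onestep}
\big(\tfrac32+\tfrac\chi8\big)^{-1}I\preceq M'\preceq2I .
\end{equation}
Hence the conditional mean of $\chi'$ is at most $3+\chi/4+17\chi/68=3+\chi/2$. After $k$ windows the expected condition number is therefore at most $6+2^{-k}\kappa$. By Markov's inequality, with probability at least $1-\delta/4$ the last window starts with $\chi\le4\delta^{-1}(6+2^{1-k_1}\kappa)$. Applying \eqref{eq:onestep} to that window gives \eqref{eq:goodB}.
\end{proof}

\subsection{Control of the Fisher information}\label{sec:info}
We now turn to arbitrary methods. Lower bounds for estimating $A$, such as those of \cite{AKS18}, do not apply here, because a method chooses its ensembles adaptively and need not estimate $A$ at all.

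We hide the ground truth in the graph of a random matrix $W$. Particles off this graph produce large outputs that mask the signal. A hidden graph of this kind was used by Rajaraman and Han \cite{RH26} for bandit convex optimization. So was the idea of tracking a partial trace of the posterior Fisher information, which they convert into anti-concentration by a Sobolev inequality. In their model there is one query per round, and it adds a bounded amount of information. Here the $J$ queries interact, and the information can grow geometrically as they approach the graph. We control this growth by a matrix Hardy inequality and a log-determinant potential.

Write $d=d_1+d_2$ with $d_2\ge1$, and $z=(z',z'')\in\R^{d_1}\times\R^{d_2}$. Let $\lambda\ge1$, $W\in\R^{d_2\times d_1}$ and $b\in\R^{d_2}$. Let $x_t\in\R^{d_1}$, $x_t'\in\R^{d_2}$ and $u_t\in\R$ be independent standard Gaussians, and set
\begin{equation}\label{eq:hard}
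S_t^\top=\begin{pmatrix}\sqrt\lambda\,x_t\\ \sqrt\lambda\,Wx_t+x_t'+u_tb\end{pmatrix},\qquad z_\ast=\frac1{1+|b|^2}\begin{pmatrix}-W^\top b\\ b\end{pmatrix}.
\end{equation}
Then $w_t=u_t-S_tz_\ast=(u_t-\langle b,x_t'\rangle)/(1+|b|^2)$ has variance at most one. It is uncorrelated with $S_t$, and hence independent of it. So \eqref{eq:hard} defines Gaussian i.i.d.\ data, with $\|z_\ast\|_A\le1$ and
\begin{equation}\label{eq:Anorm}
\|z\|_A^2=\lambda|z'+W^\top z''|^2+|z''|^2+\langle b,z''\rangle^2 .
\end{equation}
For $p>1$ we append zero rows.

Call $(W,b)$ \emph{admissible} if $\|W\|\le4$ and $|b|^2\le10^6\eps$, where $\eps\le\eps_0$. In that case $|b|\le1/2$, and \eqref{eq:Anorm} gives $\frac1{18}I\preceq A\preceq19\lambda I$. If $d_1=0$, then $W$ and $\lambda$ are absent and $I\preceq A\preceq\frac54I$. Multiplying $S_t$ and dividing $z_\ast$ by the same known scalar changes neither the information nor the loss. Admissible models therefore belong to the class defining $T^\ast$ whenever
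\begin{equation}\label{eq:adm}
\kappa\ge400\lambda,\qquad\text{or}\qquad d_1=0\ \text{ and }\ \kappa\ge2 .
\end{equation}

Give $W$ independent $\mathcal N(0,1/d)$ entries, and independently let
\[
b\sim\mathcal N(0,\varsigma^2I),\qquad\varsigma^2=10^4\eps/d_2 .
\]
Since $\E\|W\|\le\sqrt2$, Gaussian concentration gives $\Pp(\|W\|>4)\le e^{-3d}<0.01$. Together with Markov's inequality for $|b|^2$, this shows that $(W,b)$ is admissible with probability at least $0.98$.

Fix a $J$-ensemble method. Enlarging the span of an ensemble only adds information, so we may assume that $J\le d$ and that the particles are linearly independent. Collect their two blocks as the columns of $U_t\in\R^{d_1\times J}$ and $V_t\in\R^{d_2\times J}$, and their outputs in $y_t\in\R^J$. Let $\G_0$ be generated by the seed and $u_1,\dots,u_T$. It is independent of $(W,b)$. Let $\G_t=\G_0\vee\sigma(y_1,\dots,y_t)$, so that $U_t$ and $V_t$ are $\G_{t-1}$-measurable. Given $(W,b)$ and $\G_{t-1}$,
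\begin{equation}\label{eq:lik}
y_t\sim\mathcal N(u_tV_t^\top b,\Sigma_t),\qquad\Sigma_t=\lambda Q_t^\top Q_t+V_t^\top V_t\succ0,\qquad Q_t=U_t+W^\top V_t .
\end{equation}
Define
\[
D_t=V_t\Sigma_t^{-1}V_t^\top,\qquad\bar D_t=\E[D_t\mid\G_{t-1}],\qquad F_t=\sum_{k\le t}u_k^2D_k .
\]
Then $0\preceq D_t\preceq I$. Both $D_t$ and $\bar D_t$ have rank at most $J$, since their ranges lie in that of $V_t$. The matrix $F_T$ is the information about $b$ that an observer who knows $W$ would have.

\begin{lem}[accuracy requires information]\label{lem:need}
Suppose that the method satisfies \eqref{eq:success} for every admissible $(W,b)$. Then, with probability at least $1/2$, more than $d_2/2$ eigenvalues of $F_T$ exceed $\varsigma^{-2}$.
\end{lem}
\begin{proof}
Let $\mathcal E$ be the event in the statement. By \eqref{eq:lik}, the law of $b$ given $W$ and $\G_T$ is Gaussian with covariance $(\varsigma^{-2}I+F_T)^{-1}$. Outside $\mathcal E$, this covariance has $k\ge d_2/2$ eigenvalues of size at least $\varsigma^2/2$.

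By \eqref{eq:Anorm}, an error of at most $\eps$ implies $|\hat z_T''-b/(1+|b|^2)|^2\le\eps$. The map $b\mapsto b/(1+|b|^2)$ is the gradient of $\frac12\log(1+|b|^2)$, whose Hessian is at least $\frac{12}{25}I$ on $\{|b|\le1/2\}$. Given $\hat z_T$, the admissible $b$ for which the method succeeds thus lie in a ball of radius $5\sqrt\eps$.

Among balls of a given radius, a Gaussian measure gives most mass to the one centred at its mean \cite{And55}. Outside $\mathcal E$, the conditional probability of success with admissible parameters is therefore at most
\[
\Pp(\chi_k^2\le50\eps/\varsigma^2)\le\Pp(\chi_k^2\le k/100)\le(e/100)^{k/2}<0.17,
\]
by the Chernoff bound. Hence $0.98\cdot\frac34\le\Pp(\mathcal E)+0.17$.
\end{proof}

To bound $F_T$ from above, we follow the information about $W$. Assume $d_1\ge1$. Let $\pi_t$ be the density of $(W,b)$ given $\G_t$, which is smooth and positive, and put
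\[
\Lambda_t=\nabla_W\log\pi_t(W,b)\in\R^{d_2\times d_1},\qquad\I_t=\E[\Lambda_t\Lambda_t^\top\mid\G_t].
\]

\begin{lem}[one step]\label{lem:step}
We have $\I_0=dd_1I$ and $\E[\I_t\mid\G_{t-1}]\preceq\I_{t-1}+\lambda(J+1)\bar D_t$. In particular $\E\tr\I_t<\infty$.
\end{lem}
\begin{proof}
The first claim follows from $\Lambda_0=-d\cdot W$. Let $g=\Sigma_t^{-1/2}(y_t-u_tV_t^\top b)$, which is standard Gaussian given $(W,b)$ and $\G_{t-1}$. Bayes' formula and differentiation of the density in \eqref{eq:lik} give
\[
\Lambda_t-\Lambda_{t-1}=\lambda V_t\Sigma_t^{-1/2}(gg^\top-I)\Sigma_t^{-1/2}Q_t^\top .
\]
This increment is centred given $(W,b)$ and $\G_{t-1}$, so its cross terms with $\Lambda_{t-1}$ vanish. The $J\times J$ matrix $R=\lambda\Sigma_t^{-1/2}Q_t^\top Q_t\Sigma_t^{-1/2}$ satisfies $0\preceq R\preceq I$. Integrating over $g$,
\[
\E_g[(gg^\top-I)R(gg^\top-I)]=R+\tr(R)I\preceq(J+1)I .
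\]
The increment times its transpose thus has conditional mean at most $\lambda(J+1)D_t$. It remains to average over $(W,b)$ given $\G_{t-1}$.
\end{proof}

The next lemma says that an ensemble can be close to the hidden graph only in directions where the posterior already carries much information.

\begin{lem}[matrix Hardy inequality]\label{lem:hardy}
If $r=d_1-J-1>0$, then $\lambda r^2\bar D_t\preceq\I_{t-1}$ almost surely.
\end{lem}
\begin{proof}
Condition on $\G_{t-1}$ and drop the index $t$ from $V,Q,\Sigma,D$. Fix a unit vector $v\in\R^{d_2}$ and put
\[
c=V^\top v,\qquad\phi=c^\top\Sigma^{-1}c=v^\top Dv\le1,\qquad f=Q\Sigma^{-1}c\in\R^{d_1}.
\]
Since $\lambda Q^\top Q\preceq\Sigma$, we have $\lambda|f|^2\le\phi$. For the same reason $\Pi=\lambda Q\Sigma^{-1}Q^\top$ satisfies $0\preceq\Pi\preceq I$ and $\tr\Pi\le J$.

For $i\le d_1$, let $\partial_i$ be the derivative with respect to $W$ in the direction $ve_i^\top$. Then $\partial_iQ=e_ic^\top$ and $\partial_i\Sigma=\lambda(ce_i^\top Q+Q^\top e_ic^\top)$, whence
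\[
\partial_if=\phi e_i-\lambda f_if-\phi\Pi e_i .
\]
Summing the diagonal entries,
\[
\sum_{i=1}^{d_1}\partial_if_i=d_1\phi-\lambda|f|^2-\phi\tr\Pi\ge r\phi .
\]
Both $f$ and $\partial_if$ are bounded, and $\nabla_W\pi_{t-1}$ is integrable because $\I_{t-1}$ is finite. We may therefore integrate by parts against $\pi_{t-1}$. As $\partial_i\log\pi_{t-1}=(\Lambda_{t-1}^\top v)_i$, we obtain
\[
r\,\E\phi\le-\E\langle f,\Lambda_{t-1}^\top v\rangle\le(\E\phi/\lambda)^{1/2}(v^\top\I_{t-1}v)^{1/2}.
\]
Since $\E\phi=v^\top\bar D_tv$, this is the claim.
\end{proof}

By the last two lemmas, the expected gain of information in one step is bounded by a matrix of rank at most $J$ and of relative size at most $(J+1)/r^2$. When $d_2$ and $r$ are of order $d$, doubling the information in all directions should therefore take about $d^3/J^2$ steps. The following lemma makes this precise and transfers the bound to $F_T$.

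\begin{lem}[growth of information]\label{lem:logdet}
If $r=d_1-J-1>0$, then for every $\omega>0$,
\[
\E\log\det\Big(I+\frac{\lambda\omega}{dd_1}F_T\Big)\le d_2\log2+\frac{TJ(J+1+\omega)}{r^2}.
\]
\end{lem}
\begin{proof}
Put $\Phi_t=dd_1I+\I_t+\lambda\omega\E[F_t\mid\G_t]$. By Lemma \ref{lem:step} and the tower property,
\[
\E[\Phi_t\mid\G_{t-1}]\preceq\Phi_{t-1}+\lambda(J+1+\omega u_t^2)\bar D_t .
\]
Lemma \ref{lem:hardy} gives $\lambda\bar D_t\preceq r^{-2}\Phi_{t-1}$. As $\bar D_t$ has rank at most $J$, it follows that $\lambda\tr(\Phi_{t-1}^{-1}\bar D_t)\le J/r^2$. Concavity of $\log\det$ now yields
\[
\E[\log\det\Phi_t\mid\G_{t-1}]\le\log\det\Phi_{t-1}+\frac{J(J+1+\omega u_t^2)}{r^2}.
\]
Take expectations and sum over $t$, using $\E u_t^2=1$ and $\Phi_0=2dd_1I$. Finally, Jensen's inequality gives $\log\det\Phi_T\ge\E[\log\det(dd_1I+\lambda\omega F_T)\mid\G_T]$.
\end{proof}

\section{Convergence analysis and proofs of the main results}\label{sec:main}

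\subsection{Proof for ergodic and periodic data}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $T<2n_2$, then $\hat z_T=0$, and the bound holds because $n_2\le\tau+2d^2/J$. Assume $T\ge2n_2$, so that $k_2\ge T/(4n_2)$. Condition on the past at the end of the covariance stage, and suppose that \eqref{eq:goodB} holds. Put
\[
v_k=B^{-1}(\bar z_k-z_\ast),\qquad f_k=\|\bar z_k-z_\ast\|_A^2\ge|v_k|^2/\bar\chi .
\]
The update reads $v_{k+1}=v_k-\eta_kg_k$, where
\[
g_k=\bar Xv_k+\frac1{n_2}\sum_t\Big(\frac{P_t}q-I\Big)X_tv_k-\frac1{n_2q}\sum_tP_tB^\top S_t^\top w_t .
\]
Here the sums, $\bar X=B^\top A^{1/2}HA^{1/2}B$ and $\ell^\ast$ refer to the current window. Let $\E_k$ denote expectation given its past. Both sums consist of martingale differences, so Lemma \ref{lem:window} gives $\E_k\langle v_k,g_k\rangle\ge0.9f_k$.

We bound the second moments of the three terms of $g_k$. For the first,
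\[
\E_k|\bar Xv_k|^2\le2f_k\,\E_k\|H\|^2\le3f_k .
\]
For the second, use $\E|(P_t/q-I)y|^2\le|y|^2/q$ and $|X_tv_k|^2\le2\ell^\ast v_k^\top X_tv_k$. By Lemma \ref{lem:window} and Cauchy--Schwarz, its second moment is at most
\[
\frac{2f_k}{n_2q}\,\E_k[\ell^\ast\|H\|]\lesssim Kf_k\,\frac{d+\log n_2}{n_2q}\lesssim Kf_k .
\]
The last step holds because $(d+\log n)/n$ is decreasing, $n_2\ge d/q$ and $d/q\le d^2$. By (iii), the third term has second moment at most $\sigma^2\E_k\tr\bar X/(n_2q)\le2.2\,\sigma^2d/(n_2q)$. Altogether,
\[
\E_k|g_k|^2\le\sC Kf_k+\nu,\qquad\nu=\frac{7\sigma^2d}{n_2q}.
\]

Since $\eta_k\le4/L$, for large $L$ we obtain $\E_k|v_{k+1}|^2\le|v_k|^2-\eta_kf_k+\eta_k^2\nu$. Write $j=k+k_0$, bound half of $\eta_kf_k$ from below by $2|v_k|^2/j$, and multiply by $j(j-1)$. This gives
\[
j(j-1)\E|v_{k+1}|^2\le(j-1)(j-2)\E|v_k|^2-2\bar\chi(j-1)\E f_k+16\bar\chi^2\nu .
\]
The inequalities telescope to
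\[
2\bar\chi\sum_{k<k_2}(k+k_0-1)\E f_k\le k_0^2\bar\chi f_0+16\bar\chi^2\nu k_2 .
\]
The weights sum to at least $k_2^2/2$. By convexity,
\[
\E\|\hat z_T-z_\ast\|_A^2\le\frac{k_0^2}{k_2^2}\|z_\ast\|_A^2+\frac{16\bar\chi\nu}{k_2}\lesssim\Big(\frac{L\bar\chi n_2}T\Big)^2\|z_\ast\|_A^2+\bar\chi\frac{\sigma^2d^2}{NT}.
\]
Finally, $N\ge J/2$, $n_1\le(L+1)(\tau+d^3/N^2)$ and $\bar\chi\le2L(1+\kappa2^{-T/(2n_1)})$. Markov's inequality with failure probability $\delta/2$ and Lemma \ref{lem:cov} complete the proof.
\end{proof}

\subsection{Proof of the optimal number of steps}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Throughout, put $x=TJ^2/d^3$ and $y=\kappa J/(d\eps)$.

\emph{Upper bound.} Apply Theorem \ref{thm:upper} with $\delta=1/4$. Since $\tau=c_0d\lesssim d^2/J\le d^3/J^2$, the error is at most $\sC(E+E^2)$, where
\[
E=\kappa_T\frac{d^2}{JT}\le\frac{d^2}{JT}+\eps\,\frac yx\,e^{-\mathsf cx}.
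\]
Suppose that $T$ is at least $\sC'$ times the right side of \eqref{eq:main}, with $\mathsf c\sC'\ge1$. Then $x\ge\sC'\log(1+y)$, so
\[
\frac yx\,e^{-\mathsf cx}\le\frac y{\sC'(1+y)\log(1+y)}\le\frac1{\sC'} .
\]
Thus $E\le2\eps/\sC'$, and \eqref{eq:success} holds for a large absolute constant $\sC'$.

\emph{First term of the lower bound.} Let a method achieve \eqref{eq:success} in $T$ steps. Use \eqref{eq:hard} with $d_1=0$ and $d_2=d$. Since $\tr D_t\le\min(J,d)$, Lemma \ref{lem:need} gives
\begin{equation}\label{eq:first}
T\min(J,d)\ge\E\tr F_T\ge\frac d{4\varsigma^2}=\frac{d^2}{4\cdot10^4\,\eps}.
\end{equation}
This holds for every $J\ge1$.

\emph{Second term of the lower bound.} If $\kappa\le400$, the second term of \eqref{eq:main} is at most $400$ times the first, and we are done. Otherwise use \eqref{eq:hard} with
\[
\lambda=\kappa/400,\qquad d_2=\lfloor(d-J-1)/2\rfloor,\qquad d_1=d-d_2,
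\]
as \eqref{eq:adm} permits. Since $2\le J<d/2$, we have $r=d_1-J-1\ge d_2\ge d/8$. Combine Lemmas \ref{lem:need} and \ref{lem:logdet} with $\omega=d_2r^2/(TJ)$, and divide by $d_2$:
\[
\frac14\log\Big(1+\frac{\lambda d_2^2r^2}{10^4\,dd_1TJ\eps}\Big)\le\log2+1+\frac{TJ(J+1)}{d_2r^2}.
\]
The fraction on the left is at least $\mathsf c\kappa d^2/(TJ\eps)=\mathsf cy/x$, and the last term on the right is at most $\sC x$. Hence $\mathsf cy\le xe^{\sC x}$, with new absolute constants and $\mathsf c\le1$. Since $1+xe^{\sC x}\le e^{(\sC+1)x}$, we conclude that
\[
(\sC+1)x\ge\log(1+\mathsf cy)\ge\mathsf c\log(1+y).
\]
This is the second term of \eqref{eq:main}. Both lower bounds use only Gaussian i.i.d.\ data, and $u_1,\dots,u_T$ were included in $\G_0$.
\end{proof}

\subsection{Proof of the critical ensemble size}
\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $J\ge d$. Evaluating a basis reveals $S_t$, so the least squares estimate $\hat z_T$ is available. Take $T$ to be a multiple of $\tau$. By Lemma \ref{lem:window}, $H_{0,T}\succeq I/2$ with probability at least $15/16$, and then
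\[
\|\hat z_T-z_\ast\|_A\le2\Big|\frac1T\sum_{t\le T}A^{-1/2}S_t^\top w_t\Big| .
\]
The average on the right has second moment at most $\E\tr H_{0,T}/T\le1.1\,d/T$. So $T^\ast\lesssim d/\eps$, and \eqref{eq:first} is the matching lower bound.

For the second claim it suffices to treat $J=d-1$. Use \eqref{eq:hard} with $d_1=d-1$, $d_2=1$ and $\lambda=\kappa/400\ge1$. Now $D_t$, $F_t$ and $\I_t$ are scalars. Lemma \ref{lem:hardy} is not available, and we replace it by
\begin{equation}\label{eq:weakhardy}
\bar D_t\le\frac\pi2\sqrt{\I_{t-1}/\lambda}.
\end{equation}

To prove \eqref{eq:weakhardy}, condition on $\G_{t-1}$. If $V_t=0$, then $D_t=0$. Otherwise we may assume $V_t=(1,0,\dots,0)$, because $D_t$ depends on the ensemble only through its span. Let $a_1,\dots,a_J$ be the columns of $U_t$. As $J-1<d_1$, some unit vector $v\in\R^{d_1}$ is orthogonal to $a_2,\dots,a_J$. With $Z=\langle v,a_1+W^\top\rangle$, the Schur complement formula gives
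\[
D_t=(\Sigma_t^{-1})_{11}=\frac1{1+\lambda\,\mathrm{dist}\big(a_1+W^\top,\mathrm{span}(a_2,\dots,a_J)\big)^2}\le\frac1{1+\lambda Z^2}.
\]
The right side is the derivative of $\lambda^{-1/2}\arctan(\sqrt\lambda Z)$ with respect to $W$ in the direction $v^\top$. Integration by parts against $\pi_{t-1}$, followed by Cauchy--Schwarz, proves \eqref{eq:weakhardy}.

Put $\iota_t=\E\I_t/\lambda$. Lemma \ref{lem:step}, \eqref{eq:weakhardy} and $\E u_t^4=3$ yield
\[
\iota_0=\frac{dd_1}\lambda,\qquad\iota_t\le\iota_{t-1}+\frac{\pi d}2\sqrt{\iota_{t-1}},\qquad\E F_T\le\frac\pi2\sum_{t\le T}\sqrt{3\iota_{t-1}} .
\]
For fixed $T$ it follows that $\E F_T\to0$ as $\kappa\to\infty$, uniformly over all methods. By Lemma \ref{lem:need}, success requires $\E F_T\ge\varsigma^{-2}/2$, which does not depend on $\kappa$. Hence $T^\ast>T$ for all large $\kappa$.
\end{proof}

\subsection{Proof in infinite dimensions}
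\begin{proof}[Proof of Corollary \ref{cor:hilbert}]
For the upper bound take $d=\lceil(4/\eps)^{1/(2\gamma)}\rceil$. Let $z_d$ be the $A$-orthogonal projection of $z_\ast$ onto the span of the first $d$ coordinate vectors. Then $\|z_d\|_A\le1$ and
\[
\|z_d-z_\ast\|_A^2\le\sum_{i>d}i^{-2a}z_{\ast,i}^2\le d^{-2\gamma}\le\eps/4 .
\]
The Gaussian variable $S_t(z_\ast-z_d)$ is independent of the restriction of $S_t$ to this span, so it can be absorbed into the noise. After rescaling the coordinates, we have Gaussian i.i.d.\ data in $\R^d$ with ground truth $z_d$, noise variance at most $2$ and $\kappa^{-1}I\preceq A\preceq I$. Apply Theorem \ref{thm:upper} with $\min(J,d)$ particles and $\kappa_T\le1+\kappa$. It recovers $z_d$ to accuracy $\eps/4$ within $\sC(\kappa)d^2/(\min(J,d)\eps)$ steps.

For the lower bound take $d=\lfloor(2\cdot10^6\eps)^{-1/(2\gamma)}\rfloor$ and the model \eqref{eq:hard} with $d_1=0$. Append infinitely many independent standard Gaussian coordinates to $S_t$, and zeros to $z_\ast$. Multiply the $i$th coordinate of $S_t$ by $(4/5)^{1/2}i^{-a}$, and divide that of $z_\ast$ by the same factor. For admissible $b$ we obtain $\frac45\mathcal L\preceq A\preceq\mathcal L$ and
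\[
\sum_ii^{2\beta}z_{\ast,i}^2\le\tfrac54d^{2\gamma}|b|^2\le1 .
\]
The appended coordinates can be simulated from the seed, and discarding them from the estimate does not increase the error. Thus \eqref{eq:first} applies. In both parts $d$ is of order $d_\eps$, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conc}
When the forward operator changes in time, a small ensemble has two costs. It increases the statistical error by the factor $d/J$, and it needs of order $d^3/J^2$ steps for each halving of the effective condition number. In the worst case no ensemble method avoids either cost, and a resampled version of DEKI pays no more than these. In particular, the permanent plateau observed for $J<d$ in \cite{WCT24} can be removed, but a temporary one is unavoidable on some ill-conditioned problems.

Several questions are not settled here.
\begin{itemize}
\item For $J$ close to $d$, Theorem \ref{thm:threshold} locates the threshold but does not give the order of $T^\ast$ as a function of $d-J$.
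\item Algorithm \ref{alg} stores a $d\times d$ matrix. Methods that store only their particles may need more steps.
\item The lower bound treats the $J$ evaluations of one operator as simultaneous. It does not cover methods that choose new directions between these evaluations, or that return to old operators.
\item The lower bounds apply to every class of nonlinear problems that contains our linear ones. A matching upper bound for such classes would need structural conditions on the forward maps.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{GS24}
O. Al-Ghattas and D. Sanz-Alonso.
Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization.
{\em Information and Inference}, 13(1), 2024.

\bibitem{And55}
T. W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
{\em Proc. Amer. Math. Soc.}, 6, 170--176, 1955.

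\bibitem{AKS18}
M. Azizyan, A. Krishnamurthy and A. Singh.
Extreme compressive sampling for covariance estimation.
{\em IEEE Trans. Inform. Theory}, 64(12), 2018. arXiv:1506.00898.

\bibitem{BS24}
T. Bos and J. Schmidt-Hieber.
Convergence guarantees for forward gradient descent in the linear regression model.
{\em J. Statist. Plann. Inference}, 233, 2024.

\bibitem{BLM13}
S. Boucheron, G. Lugosi and P. Massart.
{\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CST20}
N. K. Chada, A. M. Stuart and X. T. Tong.
Tikhonov regularization within ensemble Kalman inversion.
{\em SIAM J. Numer. Anal.}, 58(2), 1263--1294, 2020.

\bibitem{CHMW26}
B. Che, D. Z. Huang, X. Mao and W. Wang.
Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout.
arXiv:2611.19845, 2026.

\bibitem{DS24}
N. Dexheimer and J. Schmidt-Hieber.
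Improving the convergence rates of forward gradient descent with repeated sampling.
arXiv:2411.17567, 2024.

\bibitem{HHT26}
D. Halikias, M. E. Hochstenbach and A. Townsend.
Transpose-free linear algebra.
arXiv:2606.01335, 2026.

\bibitem{HLS23}
M. Hanu, J. Latz and C. Schillings.
Subsampling in ensemble Kalman inversion.
{\em Inverse Problems}, 39(9), 2023.

\bibitem{HK12}
E. Hazan and T. Koren.
Linear regression with limited observation.
{\em International Conference on Machine Learning}, 2012.

\bibitem{ILS13}
M. A. Iglesias, K. J. H. Law and A. M. Stuart.
Ensemble Kalman methods for inverse problems.
{\em Inverse Problems}, 29(4), 2013.

\bibitem{KLSU19}
G. Kamath, J. Li, V. Singhal and J. Ullman.
Privately learning high-dimensional distributions.
{\em Conference on Learning Theory}, 2019.

\bibitem{LSB12}
S. Lacoste-Julien, M. Schmidt and F. Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
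arXiv:1212.2002, 2012.

\bibitem{LLSW26}
J. Latz, A. Leroy, C. Schillings and S. Weissmann.
Ensemble Kalman optimisation: breaking the subspace property.
arXiv:2612.13136, 2026.

\bibitem{LRT23}
S. Liu, S. Reich and X. T. Tong.
Dropout ensemble Kalman inversion for high dimensional inverse problems.
arXiv:2308.16784, 2023.

\bibitem{MT18}
A. J. Majda and X. T. Tong.
Performance of ensemble Kalman filters in large dimensions.
{\em Comm. Pure Appl. Math.}, 71(5), 892--937, 2018.

\bibitem{RH26}
N. Rajaraman and Y. Han.
The price of hidden curvature: improved lower bounds for bandit convex optimization.
arXiv:2607.18652, 2026.

\bibitem{SS17}
C. Schillings and A. M. Stuart.
Analysis of the ensemble Kalman filter for inverse problems.
{\em SIAM J. Numer. Anal.}, 55(3), 1264--1290, 2017.

\bibitem{SK23}
J. Schmidt-Hieber and W. M. Koolen.
Hebbian learning inspired estimation of the linear regression parameters from queries.
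arXiv:2311.03483, 2023.

\bibitem{TM23}
X. T. Tong and M. Morzfeld.
Localized ensemble Kalman inversion.
{\em Inverse Problems}, 39(6), 064002, 2023.

\bibitem{Tro11}
J. A. Tropp.
Freedman's inequality for matrix martingales.
{\em Electron. Commun. Probab.}, 16, 262--270, 2011.

\bibitem{Ver18}
R. Vershynin.
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{WCT24}
S. Weissmann, N. K. Chada and X. T. Tong.
The ensemble Kalman filter for dynamic inverse problems.
arXiv:2401.11948, 2024.

\end{thebibliography}
\end{document}
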